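# Outlier correction by spare modes in the least sum-of-minimums estimator for switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much sparse noise the absolute deviation least sum-of-minimums estimator corrects when it fits $k$ parameter vectors to a switched system with $s\le k$ modes. For unrestricted amplitudes, the number of correctable outliers does not grow with the number $N$ of samples. We show that a positive fraction of outliers is nevertheless corrected exactly while the $\ell_1$ norm of the noise stays below a sharp threshold $\mu_kN$. We give a formula for $\mu_k$, which grows linearly with $k$. For Gaussian regressors, the fraction of outliers that spare modes can handle has order $p/\sqrt{\ln(1/p)}$, where $p$ is the frequency of the rarest mode, uniformly in $k$ and in the dimension. The analysis also gives a deterministic error bound under dense and sparse noise.

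## I. Introduction

A switched system produces its output with one of finitely many subsystems, or modes, and the active mode changes over time. When the switching is not observed, identification requires sorting the samples and fitting them at the same time [13]. A natural criterion charges each sample to the candidate mode that predicts it best. Its minimizer is the least sum-of-minimums (LSM) estimator, whose absolute deviation version was analyzed by Bako [3].

The absolute deviation loss is attractive because it resists outliers. For one linear model it corrects sparse errors of any amplitude [2], up to a fraction of about $0.239$ of the samples when the regressors are Gaussian [7]. Similar thresholds are known in phase retrieval [11]. A counterpart for switched systems is given in [3], under the hypothesis that a certain concentration ratio is below $1/2$. We will see that this hypothesis fails for generic data with two or more modes. The conclusion fails too, for a reason familiar from cluster analysis: one remote point captures a center [8], [10].

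The usual remedy is to modify the criterion, for example by trimming, which handles corruptions of unlimited amplitude in mixed regression [14]. Another idea is to keep the criterion and fit more components than needed, so that the spare ones catch the outliers. Hennig [10] discusses this for location-scale mixtures. His breakdown results, which count outliers of unlimited amplitude, speak against it when the number of components is fixed. Enlarged output lists also appear in [6], for purpose-built algorithms. We know of no exact recovery threshold that measures what spare components do achieve.

This paper provides one for the LSM estimator. Let $Q_m$ be the smallest mean absolute error with which $m$ vectors can fit the noise-free system. Our main result is that the $\ell_1$ norm of sparse noise correctable with $k$ vectors is, per sample,
$$\mu_k=\min_{1\le m<s}\ \frac{k-m}{s-m}\,Q_m. \tag{1}$$
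Below $(1-\epsilon)\mu_k$, the estimator corrects a positive fraction of adversarial outliers, and this fraction does not depend on $k$. At $(1+\epsilon)\mu_k$, a bounded number of outliers destroys a mode. The result appears to be new even for $k=s$, the case studied in [3]. For Gaussian regressors we also determine the admissible fraction up to a universal constant.

Two ingredients are borrowed. Comparing a solution with one in which some centers are swapped is standard in the analysis of $k$-median [1]. Bounding the expected minimum of dependent variables through the sum of their inverse scales is due to Gordon, Litvak, Schütt and Werner [9]. We combine the two by bounding the sum of inverse scales that a given number of outliers can sustain.

**Outline.** Section II states the problem. Section III treats outliers of unrestricted amplitude, and Section IV gives the deterministic error bound. The thresholds are derived in Section V, and Section VI concludes.

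**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_0$ for the number of nonzero entries, and $u_+=\max\{u,0\}$. For an index set $T$ with complement $T^c$, $v_T$ is the corresponding subvector of $v$. The *weight* of a matrix $H$ with columns $h_j$ is $W(H)=\sum_j1/\|h_j\|$, with $1/0=\infty$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

## II. The identification problem with spare modes

### A. The system and the data

The data satisfy
$$y_t=x_t^\top a^\circ_{\sigma(t)}+v_t,\qquad t\in\mathbb T=\{1,\dots,N\}, \tag{2}$$
with regressors $x_t\in\mathbb R^n$, noise $v$, an unknown switching signal $\sigma$, and $s\ge2$ distinct parameter vectors $A^\circ=[a_1^\circ\ \cdots\ a_s^\circ]$. Put
$$I_i=\{t\in\mathbb T:\sigma(t)=i\},\qquad N_i=|I_i|,\qquad \Delta_i=\min_{i'\ne i}\|a_i^\circ-a_{i'}^\circ\|.$$
The open balls $\mathcal B_i$ with centers $a_i^\circ$ and radii $\Delta_i/2$ are disjoint.

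When a statement ranges over noise sequences, the regressors and $\sigma$ are held fixed, as in static and finite impulse response systems. The noise may depend on both and on $A^\circ$. Theorem 1 concerns one given data set, so it also covers regressors that contain past outputs.

### B. The estimator with $k$ columns

For $k\ge s$ and $A=[a_1\ \cdots\ a_k]\in\mathbb R^{n\times k}$, let
$$\mathcal J(A)=\sum_{t\in\mathbb T}\min_{j\le k}|y_t-x_t^\top a_j|.$$
A minimizer $\hat A$ exists, since each of the finitely many assignments of samples to columns gives a feasible linear program that is bounded below. The error on mode $i$ is
$$d_i(\hat A)=\min_j\|\hat a_j-a_i^\circ\|.$$
We say that $v$ is *corrected* if $d_i(\hat A)=0$ for every $i$ and every minimizer. For $k=s$ this is exact recovery in the sense of [3].

The true columns are then easy to recognize. Suppose that $\|v\|_0\le r$ and that the regressors are in *general position*, meaning that any $n$ of them are linearly independent. Then $a_i^\circ$ fits at least $N_i-r$ samples exactly, while a vector that is not a true mode fits at most $r+s(n-1)$.

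## III. Outliers of unrestricted amplitude

We first show why a constraint on the size of the noise is needed.

**Proposition 1.** *Let the regressors be in general position, with $N_i\ge2kn$ for all $i$. Every noise with $\|v\|_0\le r$ is corrected if and only if $r\le n(k-s)$.*

*Proof.* If $r\le n(k-s)$, then $k-s$ columns interpolate the corrupted samples, so $\min\mathcal J=0$. Mode $i$ has more than $k(n-1)$ clean samples. Some column of any minimizer fits $n$ of them and therefore equals $a_i^\circ$.

Conversely, let $|T|=n(k-s)+1$. Consider the vectors $z\in\mathbb R^T$ for which there exist $c_1,\dots,c_{k-s}$ with $z_t\in\{0,x_t^\top c_1,\dots,x_t^\top c_{k-s}\}$ for all $t\in T$. They form a finite union of proper subspaces. Choose $z$ at $\ell_1$ distance $1$ from this union, set $y_T=Mz$, and leave the other outputs clean. As $M\to\infty$, every matrix containing all the true modes costs at least $M-O(1)$. A matrix with $k-s+1$ columns interpolating $T$ and one zero column costs $O(1)$. ∎

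**Remark 1.** For $k=s$, one outlier can thus defeat the estimator. This does not contradict [3, Thm. 1], which corrects $r$ outliers under the hypothesis $\xi_r<1/2$. Here
$$\xi_r=\sup_{\phi(A)\ne\phi(A'),\ |T|\le r}\frac{\|\phi_T(A)-\phi_T(A')\|_1}{\|\phi(A)-\phi(A')\|_1},$$
and $\phi_t(A)$ is the signed residual of smallest modulus. For $n\ge2$ and regressors in general position, $\xi_r=1$ for all $r\ge1$. Indeed, choose $A$ with residuals $1,-1,2,\dots,2$ at $t=1$, and otherwise generic, so that no other sample has a tie. Arbitrarily small perturbations of $A$ bring $\phi_1$ close to either $1$ or $-1$, while the other entries vary continuously.

## IV. An error bound under dense and sparse noise

### A. Two informativity indices

Fix $k$ and a number $r$ of outliers. Several wrong columns can imitate a mode by sharing its samples. The first index measures the cost of doing so.

**Definition 1** (Excitation index). Let
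$$\gamma_i=\inf_{H,T}\ W(H)\sum_{t\in I_i\setminus T}\min_j|x_t^\top h_j|,$$
where $|T|\le r$ and $H\in\mathbb R^{n\times k}$ has nonzero columns.

In general position, $\gamma_i>0$ whenever $N_i-r>k(n-1)$, because one column then attains the minimum at $n$ samples.

The second index measures how much weight the outliers can sustain. Define the *isolation* of column $j$ of $H$ at $x$ by
$$G_j(x;H)=\min\Big\{|x^\top h_j|,\ \text{the $s$-th smallest of }\big(|x^\top(h_j-h_l)|\big)_{l\ne j}\Big\}.$$
The second term is omitted if $H$ has at most $s$ columns. The function $G_j$ is positively homogeneous in $H$, and deleting other columns can only increase it.

**Definition 2** (Leverage index). Let $\beta$ be the supremum of $W(H)$ over matrices $H$ with at most $k$ columns for which there are disjoint sets $T_j\subset\mathbb T$ satisfying
$$\sum_j|T_j|\le r,\qquad \sum_{t\in T_j}G_j(x_t;H)\ge1\quad\text{for all }j.$$
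If there is no such matrix, $\beta=0$.

Both indices depend only on $k$, $r$, the regressors and the switching signal. Since $G_j\le|x^\top h_j|$,
$$\beta\le\max_{(T_j)}\sum_j\max_{\|w\|=1}\sum_{t\in T_j}|x_t^\top w|\le\max_{|T|\le r}\sum_{t\in T}\|x_t\|. \tag{3}$$

### B. A key step: the loads of the columns

Fix a minimizer $\hat A$ and a set $T$ with $|T|\le r$. For $t\in T$, let $e_t$ be the smallest of the $k$ numbers $|y_t-x_t^\top\hat a_j|$, and let $e'_t$ be the $(s+1)$-th smallest, with $e_t'=\infty$ if $k=s$. Let $e_t^\circ=\min_i|y_t-x_t^\top a_i^\circ|$.

Partition $T$ into sets $T_j$ by assigning each $t$ to a column that attains $e_t$. The *load* of column $j$ is
$$\ell_j=\sum_{t\in T_j}\big(\min\{e_t^\circ,e_t'\}-e_t\big)_+ .$$
Number the columns so that $\ell_1\le\dots\le\ell_k$. Let $H_i$ have columns $\hat a_j-a_i^\circ$, and put
$$L_i=\sum_{t\in I_i\setminus T}\min_j|x_t^\top(\hat a_j-a_i^\circ)|,\qquad L=\sum_iL_i.$$

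**Lemma 1.** *The following hold.*

(a) $\sum_j\ell_j\le\|v_T\|_1$.

(b) $L\le2\|v_{T^c}\|_1+\ell_1+\dots+\ell_s$.

(c) *If $\ell_q>0$, then $\sum_{j\ge q}\|\hat a_j-a_i^\circ\|^{-1}\le\beta/\ell_q$ for every $i$.*

(d) $\sum_i\gamma_id_i(\hat A)\le kL$.

*Proof.* (a) This follows from $e_t^\circ\le|v_t|$.

(b) Obtain $A'$ from $\hat A$ by replacing its first $s$ columns with the true modes. On $T_j$ with $j>s$, the residual does not increase. On $T_j$ with $j\le s$, it is at most $\min\{e^\circ_t,e'_t\}$, because one of the $s+1$ best columns survives when $k>s$. Hence
$$\mathcal J(A')\le\sum_{t\in T}e_t+\ell_1+\dots+\ell_s+\|v_{T^c}\|_1.$$
The triangle inequality gives $\mathcal J(\hat A)\ge\sum_{t\in T}e_t+L-\|v_{T^c}\|_1$. Now use $\mathcal J(\hat A)\le\mathcal J(A')$.

(c) Let $t\in T_j$. Then $e_t^\circ-e_t\le|x_t^\top(\hat a_j-a_i^\circ)|$. Also, if $s$ other columns have predictions within $g$ of $x_t^\top\hat a_j$, then $e_t'-e_t\le g$. Thus $\ell_j\le\sum_{t\in T_j}G_j(x_t;H_i)$. Deleting the first $q-1$ columns of $H_i$ and dividing by $\ell_q$ gives a matrix admissible in Definition 2.

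(d) If $d_i(\hat A)>0$, then $\gamma_i\le W(H_i)L_i\le kL_i/d_i(\hat A)$. Sum over $i$. ∎

It remains to compare the $s$ smallest loads with $L$. When all $\gamma_i$ are positive, define
$$\theta(\lambda)=\max_i\frac1{\gamma_i}\Big(\beta+\frac{2(s-1)\lambda}{\Delta_i}\Big).$$

**Lemma 2.** *If all $\gamma_i$ are positive, then $\ell_1+\dots+\ell_s\le\theta(\ell_s)L$.*

*Proof.* Number the modes so that $L_1\le\dots\le L_s$. Fix $q\le s$ with $\ell_q>0$. One of the disjoint balls $\mathcal B_1,\dots,\mathcal B_q$, say $\mathcal B_i$, contains none of $\hat a_1,\dots,\hat a_{q-1}$. By Lemma 1(c), $W(H_i)$ is finite and
$$\ell_qW(H_i)\le\frac{2(q-1)\ell_q}{\Delta_i}+\beta\le\theta(\ell_s)\gamma_i\le\theta(\ell_s)W(H_i)L_i.$$
Since $L_i\le L_q$, we obtain $\ell_q\le\theta(\ell_s)L_q$. This also holds when $\ell_q=0$, and summing over $q$ finishes the proof. ∎

### C. The estimation error bound

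**Theorem 1.** *Consider data generated by (2), with all $\gamma_i>0$. Let $|T|\le r$ and suppose that*
$$\theta_T:=\max_i\frac1{\gamma_i}\left(\beta+\frac{2(s-1)\,\|v_T\|_1}{(k-s+1)\,\Delta_i}\right)<1.$$
*Then every minimizer satisfies*
$$\sum_i\gamma_i\,d_i(\hat A)\le\frac{2k}{1-\theta_T}\,\|v_{T^c}\|_1. \tag{4}$$
*In particular, $v$ is corrected if it is supported on $T$.*

*Proof.* Lemma 1(a) gives $\ell_s\le\|v_T\|_1/(k-s+1)$, so $\theta(\ell_s)\le\theta_T$. Lemmas 1(b) and 2 give $(1-\theta_T)L\le2\|v_{T^c}\|_1$. Apply Lemma 1(d). ∎

The bound has the form of [3, Cor. 1], with $\theta_T$ in place of $2\xi_r$. It does not require the comparability of $\hat A$ and $A^\circ$ assumed there, and the estimator needs only an upper bound on $s$.

**Remark 2.** The growth of (4) with $k$ cannot be avoided when $n\ge2$. Let $q=k-s+1$, $0<R\le\Delta_1$ and $h_j=R(\cos(\pi j/q),\sin(\pi j/q),0,\dots,0)^\top$ for $j\le q$. Then $\min_j|x^\top h_j|\le\pi R\|x\|/(2q)$ for every $x$. A noise of $\ell_1$ norm at most $\frac{\pi R}{2q}\sum_{t\in I_1}\|x_t\|$ therefore moves each sample of mode 1 onto one of the models $a_1^\circ+h_j$. These models and the other true modes form a minimizer with $d_1=R$.

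## V. Thresholds for exact recovery

### A. Long data records

We now fix an infinite sequence $(x_t,\sigma(t))$ and let $N$ grow.

**Assumption 1.** For each $i$, $N_i/N\to p_i>0$. There is a probability law $P_i$ with finite first moment such that
$$\frac1{N_i}\sum_{t\in I_i}f(x_t)\to\mathbb E_if(x)$$
for every continuous $f$ of at most linear growth. Moreover, for some $K$, $P_i(|x^\top w|\le u)\le Ku$ for all unit vectors $w$ and all $u>0$.

This holds almost surely for a stationary ergodic sequence that visits every mode, if the regressors are integrable and their unit projections have uniformly bounded densities within each mode. Switching may depend on the regressor.

Write $p=\min_ip_i$ and $\mathbb E=\sum_ip_i\mathbb E_i$. The phrase "for large $N$" allows dependence on everything except the noise and the set $T$. The constants in (1) are
$$Q_m=\inf_{c_1,\dots,c_m}\sum_ip_i\,\mathbb E_i\min_{j\le m}|x^\top(c_j-a_i^\circ)|.$$
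Let $Q_m^U$ be the same infimum with the integrand capped at $U$, and let $f_U(x;H)=\min\{U,\min_j|x^\top h_j|\}$.

**Lemma 3.** *Under Assumption 1, the following hold.*

(a) *$P_i(\min_j|x^\top h_j|\le u)\le KuW(H)$ for all $H$ and $u>0$.*

(b) *For fixed $U$ and $k$, uniformly in $H\in\mathbb R^{n\times k}$,*
$$\frac1N\sum_{t\in I_i}f_U(x_t;H)\ge p_i\mathbb E_if_U(x;H)-o(1).$$

(c) *For fixed $C>0$ and $R_N\to\infty$,*
$$\sup_{\|a\|\ge R_N}\frac1N\sum_{t\le N}\big(C\|x_t\|-|x_t^\top a|\big)_+\to0.$$

(d) *For $r=\lfloor\rho N\rfloor$, we have $\gamma_i/N\ge(p_i-2\rho)/(2K)-o(1)$ and $\beta/N\le\psi(\rho)+o(1)$, where $\psi$ does not depend on $k$ and $\psi(\rho)\to0$ as $\rho\to0$.*

(e) *$Q_1\ge\dots\ge Q_{s-1}>0$, and $Q_m^U\to Q_m$ as $U\to\infty$.*

*Proof.* See Appendix A. ∎

### B. The sharp threshold on the size of the noise

**Theorem 2.** *Let Assumption 1 hold, let $\mu_k$ be given by (1), and let $0<\epsilon\le1/2$.*

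(a) *There is $\rho>0$, independent of $k$, with the following property. For each $k\ge s$ and large $N$, if $|T|\le\rho N$ and $\|v_T\|_1\le(1-\epsilon)\mu_kN$, then every minimizer satisfies*
$$\sum_ip_i\,d_i(\hat A)\le\frac{12Kk}{\epsilon}\cdot\frac{\|v_{T^c}\|_1}{N}.$$
*In particular, every noise with $\|v\|_0\le\rho N$ and $\|v\|_1\le(1-\epsilon)\mu_kN$ is corrected.*

(b) *For each $k\ge s$ there is an integer $r_0$ such that, for large $N$, some noise with $\|v\|_0\le r_0$ and $\|v\|_1\le(1+\epsilon)\mu_kN$ forces every minimizer to have $d_i(\hat A)\ge\Delta_i/2$ for some $i$.*

Without spare modes, the threshold is $\mu_s=Q_{s-1}$, the cost of fitting the system with one vector too few. For two modes with a common regressor law, $c\mapsto\mathbb E|x^\top c|$ is a norm. The triangle inequality then shows that the more frequent mode attains $Q_1$, so
$$\mu_k=(k-1)\,p\,\mathbb E|x^\top(a_1^\circ-a_2^\circ)|.$$
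In this case one spare mode exactly doubles the correctable noise.

Part (b) uses groups of outliers arranged so that a single column can absorb essentially one group's worth of error.

**Lemma 4.** *Let Assumption 1 hold, and let $q\ge0$ and $\eta>0$. There exist an integer $r_0$, a partition $S_1,\dots,S_q$ of $\{1,\dots,r_0\}$, and vectors $w_1,\dots,w_q$ with the following property. The numbers $z_t=x_t^\top w_l$, $t\in S_l$, satisfy $\sum_{t\in S_l}|z_t|=1$ for each $l$, and*
$$g(a):=\sum_{t\le r_0}\big(|z_t|-|z_t-x_t^\top a|\big)_+\le1+\eta\qquad\text{for all }a\in\mathbb R^n.$$

*Proof.* We use induction on $q$, the case $q=0$ being empty. Take $q-1$ blocks whose function $g$ is at most $1+\eta/2$. This function is continuous and vanishes at $0$, so it is at most $\eta$ on some ball $\|a\|\le\delta$.

Let $S_q$ consist of the subsequent indices up to a large $r_0$. Fix a unit vector $w$, and put $Z=\sum_{t\in S_q}|x_t^\top w|$ and $w_q=w/Z$. Then $Z/r_0\to\mathbb E|x^\top w|>0$. The new block contributes at most $1$ to $g(a)$. Since $|z|-|z-u|\le2|z|-|u|$, it also contributes at most
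$$\frac1Z\sum_{t\le r_0}\big(2\|x_t\|-|x_t^\top(Za)|\big)_+.$$
By Lemma 3(c), this is at most $\eta/2$ for all $\|a\|\ge\delta$ once $r_0$ is large. The total is therefore at most $1+\eta$ both inside and outside the ball. ∎

*Proof of Theorem 2(a).* Put $Q_0=2Q_1$ and $Q_0^U=U$. Since $2k/s\ge(k-1)/(s-1)$,
$$\frac{s-m}{k-m}\,\mu_k\le Q_m\qquad\text{for }0\le m<s. \tag{5}$$
Let $\eta=\epsilon Q_{s-1}/10$. Using Lemma 3(d) and (e), choose in turn:

- $U$ such that $Q_m^U\ge Q_m-\eta$ for $0\le m<s$;
- $\lambda>0$ such that $s\lambda\le\eta$ and $2(s-1)\lambda/\Delta_i\le p/(8K)$ for all $i$;
- $0<\rho\le\min\{p/8,\eta/U\}$ such that $\psi(\rho)<\min\{p/(8K),\eta\lambda/(KU^2)\}$.

None of these choices involves $k$. With $r=\lfloor\rho N\rfloor$ and $N$ large, we have $\gamma_i\ge p_iN/(3K)$ and $\theta(\lambda N)\le3/4$. We claim that
$$\ell_1+\dots+\ell_s\le(1-\epsilon/2)L. \tag{6}$$
If $\ell_s\le\lambda N$, this follows from Lemma 2.

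Otherwise, let $m<s$ be the number of loads that are at most $\lambda N$. By Lemma 1(c), the last $k-m$ columns of each $H_i$ have total weight at most $\beta/(\lambda N)\le\eta/(KU^2)$. By Lemma 3(a), deleting them changes $f_U(\cdot;H_i)$ only on a set of probability at most $\eta/U$. Only $m$ columns remain, so
$$\sum_ip_i\mathbb E_if_U(x;H_i)\ge Q_m^U-\eta.$$
The samples in $T$ contribute at most $\rho NU\le\eta N$ to the capped empirical sum. Lemma 3(b) therefore gives $L\ge(Q_m-4\eta)N$ for large $N$.

On the other hand, the loads are sorted, so Lemma 1(a) and (5) give
$$\ell_1+\dots+\ell_s\le m\lambda N+\frac{s-m}{k-m}\|v_T\|_1\le\big(\eta+(1-\epsilon)Q_m\big)N.$$
As $5\eta\le\epsilon Q_m/2$, these two estimates imply (6).

Lemma 1(b) and (6) now give $L\le4\|v_{T^c}\|_1/\epsilon$. Lemma 1(d) completes the proof. ∎

*Proof of Theorem 2(b).* Let $m$ attain the minimum in (1). Put $q=k-m$ and $\Lambda=(1+\epsilon/2)Q_m/(s-m)$. Choose $\eta>0$ with
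$$\Lambda\big(s-m-(k-s)\eta\big)>(1+\epsilon/3)Q_m,$$
and take the blocks of Lemma 4. Set $y_t=\Lambda Nz_t$ for $t\le r_0$, and leave all other outputs clean. Then
$$\|v\|_1=q\Lambda N+O(1)=(1+\epsilon/2)\mu_kN+O(1).$$

The $q$ columns $\Lambda Nw_l$ fit the outliers exactly. Adding $m$ fixed columns that nearly attain $Q_m$ shows that $\min\mathcal J\le(1+\epsilon/4)Q_mN$ for large $N$.

Now suppose that $A$ has a column in every $\mathcal B_i$. These $s$ columns are bounded, so their residuals at $t\le r_0$ are at least $\Lambda N|z_t|-O(1)$. Each other column $a$ lowers the sum of these residuals by at most $\Lambda Ng(a/(\Lambda N))+O(1)$. Hence
$$\mathcal J(A)\ge\Lambda N\big(q-(k-s)(1+\eta)\big)-O(1)>(1+\epsilon/3)Q_mN$$
for large $N$, and $A$ is not a minimizer. ∎

### C. On the admissible fraction of outliers

Theorem 2 does not specify $\rho$, and the last bound in (3) deteriorates with the dimension. For Gaussian regressors this loss can be removed.

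**Lemma 5.** *Let Assumption 1 hold with every $P_i=\mathcal N(0,I_n)$, and let $r=\lfloor\rho N\rfloor$. There is a universal constant $C_0\ge1$ such that, for all $n$, $k$ and $b\ge2$,*
$$\limsup_{N\to\infty}\beta/N\le4(2b+3)\rho+C_0\,s\,e^{-b^2/4}.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let Assumption 1 hold with every $P_i=\mathcal N(0,I_n)$, and put*
$$\bar\rho=\frac{p}{\sqrt{\pi\ln(1/p)}}.$$
*There is a universal constant $c>0$ such that the following hold for all $n$, all $k\ge s\ge2$ and large $N$.*

(a) *Every noise satisfying*
$$\|v\|_0\le c\bar\rho N,\qquad \|v\|_1\le\frac{k-s+1}{8(s-1)}\,N\min_ip_i\Delta_i$$
*is corrected.*

(b) *Some noise with $\|v\|_0\le\bar\rho N$ and $\|v\|_1\le N\max_{i,i'}\|a_i^\circ-a_{i'}^\circ\|$ is not corrected.*

Thus, up to the fraction $c\bar\rho$, outliers of any prescribed mean size are corrected by taking enough spare modes. From $\bar\rho$ on, the correctable size stays bounded however large $k$ is. A common nonsingular covariance reduces to the identity by a linear change of coordinates.

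*Proof.* (a) Take $b=2\sqrt{\ln(8C_0/p^2)}$ in Lemma 5. Since $s\le1/p$, the second term there is at most $p/8$. Since $p\le1/2$, the number $2b+3$ is at most a universal multiple of $\sqrt{\ln(1/p)}$. For a small universal $c$, the choice $\rho=c\bar\rho$ therefore gives $\rho\le p/12$ and, for large $N$, $\beta<pN/4$. Lemma 3(d) with $K=\sqrt{2/\pi}$ gives $\gamma_i\ge p_iN/2$. Theorem 1 applies with $T$ the support of $v$.

(b) Assume $p_1=p$. Put $\kappa=\sqrt{2/\pi}$ and $\tau=\sqrt{2\ln(1/p)}$, fix a unit vector $w$, and let $F=\{x:|x^\top w|>\tau\}$. Then
$$P(F)<2\varphi(\tau)/\tau=\bar\rho,\qquad \mathbb E\big[|x^\top w|\mathbf 1_F\big]=\kappa p.$$
For $\alpha>0$ let $a^*=a_1^\circ+\alpha w$, and define
$$\Lambda=\mathbb E\Big[\mathbf 1_F\min_i|x^\top(a^*-a_i^\circ)|\Big],\qquad \Lambda'=\alpha\kappa p(1-p).$$
We have $\Lambda\le\alpha$, and dominated convergence gives $\Lambda/\alpha\to\kappa p$ as $\alpha\to0$. Take $\alpha$ small enough that $\Lambda>\Lambda'$.

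Apply Lemma 4 with $q=k-s$ and with $\eta$ such that $(1-q\eta)\Lambda>\Lambda'$. Set $y_t=\Lambda Nz_t$ for $t\le r_0$, set $y_t=x_t^\top a^*$ on $T_0=\{t>r_0:x_t\in F\}$, and leave the other outputs clean.

The boundary of $F$ is null, so the empirical averages used below converge. In particular, $\|v\|_0\le\bar\rho N$ for large $N$, and
$$\|v\|_1/N\le\kappa\big(\max_{i,i'}\|a_i^\circ-a_{i'}^\circ\|+\alpha\big)+q\alpha+o(1).$$
Since $\kappa<1$, this meets the stated bound when $\alpha$ is small.

The columns $a^*,a_2^\circ,\dots,a_s^\circ$ and $\Lambda Nw_1,\dots,\Lambda Nw_q$ make errors only on clean samples of mode 1. Their cost is at most $\Lambda'N+o(N)$.

The true modes alone cost $(q+1)\Lambda N+o(N)$. Consider the saving obtained by adding one column $a$ to them.

- If $\|a\|\le\sqrt N$, it saves $O(\sqrt N)$ on $t\le r_0$ and at most $\Lambda N+o(N)$ on $T_0$.
- If $\|a\|>\sqrt N$, it saves at most $(1+\eta)\Lambda N+O(1)$ on $t\le r_0$. On $T_0$ it saves at most $\sum_t(\alpha\|x_t\|-|x_t^\top(a-a^*)|)_+$, which is $o(N)$ by Lemma 3(c).

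The saving from several columns is at most the sum of their separate savings. Every matrix containing the true modes therefore costs at least $(1-q\eta)\Lambda N-o(N)$, and is not a minimizer for large $N$. ∎

Finally, at the price of a logarithmic factor in the fraction, Theorem 1 applies as soon as the number of samples per mode is nearly linear in $kn$.

**Proposition 2.** *Let the $x_t$ be independent $\mathcal N(0,I_n)$ vectors, let $\sigma$ be fixed, and put $N_*=\min_iN_i$. There are universal constants $c_1,C_1>0$ such that, if $1\le r\le N$ and*
$$N_*\ge C_1kn\ln(2k),\qquad r\sqrt{\ln(2ekN/r)}\le c_1N_*,$$
*then $\beta\le N_*/4$ and $\gamma_i\ge N_i/2$ for all $i$, with probability at least $1-2e^{-c_1N_*}$.*

*Proof.* See Appendix C. ∎

## VI. Conclusion

With two or more modes, the tolerance of the absolute deviation LSM estimator depends on both the number of outliers and their total size. We have found the exact threshold on the size for every number of fitted modes, and the order of the admissible fraction for Gaussian regressors. Spare modes raise the size threshold linearly without changing the order of that fraction. They also increase the worst-case sensitivity to dense noise linearly.

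Two questions remain open. One is the exact trade-off between size and fraction. The other is the sharp threshold for autoregressive systems, where outliers also enter the regressors. As in [3], the results concern global minimizers, and their computation has not been addressed.

## Appendix

### A. Proof of Lemma 3

Assumption 1 implies convergence in Wasserstein distance of order one [16, Thm. 6.9]. Hence there is a sequence $\omega_N\to0$ such that the empirical and limiting means of every $1$-Lipschitz function differ by at most $\omega_N$, both within each mode and for the pooled sample.

(a) This is the union bound.

(b) Obtain $H'$ by shrinking to length $R$ every column of $H$ that is longer than $R$. Then $f_U(\cdot;H')$ is $R$-Lipschitz and at most $f_U(\cdot;H)$. The two functions differ only where a shrunken column has $|x^\top h'_j|\le U$, an event of probability at most $kKU/R$. Therefore
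$$\frac1{N_i}\sum_{t\in I_i}f_U(x_t;H)\ge\mathbb E_if_U(x;H)-kKU^2/R-R\omega_N.$$
Let $N\to\infty$ and then $R\to\infty$.

(c) Shrinking $a$ to a fixed length $R\le R_N$ can only increase the summands, which then are $(C+R)$-Lipschitz functions of $x_t$. Splitting according to whether $\|x\|>u$, we bound their empirical mean by
$$C\,\mathbb E\big[\|x\|\mathbf 1_{\|x\|>u}\big]+KC^2u^2/R+(C+R)\omega_N.$$
Let $N$, then $R$, then $u$ tend to infinity.

(d) In Definition 1 we may scale $H$ so that $W(H)=1$. As in [9], part (a) gives
$$\mathbb E_if_{1/K}(x;H)\ge\int_0^{1/K}(1-Ku)\,du=\frac1{2K}. \tag{7}$$
Removing $r$ samples lowers the capped sum by at most $r/K$, so (b) gives the bound on $\gamma_i$.

By (3), $\beta\le ur+\sum_t(\|x_t\|-u)_+$ for every $u>0$. We may thus take $\psi(\rho)=\inf_{u>0}\{u\rho+\mathbb E(\|x\|-u)_+\}$, which tends to zero with $\rho$.

(e) Monotonicity is clear. Any $s-1$ vectors leave some $\mathcal B_i$ empty, so their differences from $a_i^\circ$ have weight at most $2(s-1)/\Delta_i$. Rescaling (7) gives $Q_{s-1}\ge\min_ip_i\Delta_i/(4K(s-1))>0$.

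The numbers $Q_m^U$ increase with $U$ and are at most $Q_m$. For each integer $U$, take vectors $c_1^U,\dots,c_m^U$ that attain $Q_m^U$ within $1/U$. Along a subsequence, each $c_j^U$ either converges or tends to infinity with a convergent direction. Outside finitely many hyperplanes through the origin, which are null sets, the capped integrand converges to the minimum over the finite limits. This minimum is $+\infty$ if there are none. Fatou's lemma gives $\lim_UQ_m^U\ge Q_m$. ∎

### B. Proof of Lemma 5

We use the Gaussian isoperimetric inequality [5], [12]: if a Borel set has standard Gaussian measure $1-\bar\Phi(\zeta)$, its $u$-neighborhood has measure at least $1-\bar\Phi(\zeta+u)$. Put $\tau=2b+3$.

*Step 1: few columns of one scale can be strongly isolated.* Let $V$ have $M\ge1$ columns $u_j$ in the unit ball, and write $G_j=G_j(x;V)$. Suppose that $\mathbb E(G_j-\tau)_+\ge\delta>0$ for all $j$. We claim that $\delta<1$ and
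$$D:=\sqrt{2\ln(1/\delta)}\ge b+1,\qquad M\delta\le7sDe^{-bD/2}. \tag{8}$$

Order statistics of $2$-Lipschitz functions are $2$-Lipschitz, so $G_j$ is $2$-Lipschitz. Write $P(G_j>1)=\bar\Phi(\zeta_j)$. Here $\zeta_j$ is finite by hypothesis, and positive because $G_j\le|x^\top u_j|$. Isoperimetry gives $P(G_j>1+2u)\le\bar\Phi(\zeta_j+u)$. Since $\int_y^\infty\bar\Phi\le\varphi(y)$ for $y\ge0$,
$$\delta\le2\int_{b+1}^\infty\bar\Phi(\zeta_j+u)\,du\le e^{-(\zeta_j+b+1)^2/2}.$$
Thus $\delta<1$ and $\zeta_j+1\le D-b$, which gives the first part of (8). It also gives
$$P(G_j>1)\ge\varphi(\zeta_j+1)\ge\varphi(D-b)\ge\frac{\delta}{\sqrt{2\pi}}\,e^{bD/2}.$$

We have $P(|x^\top u_j|>D)\le e^{-D^2/2}=\delta$ and $bD/2\ge3$. The event
$$F_j=\{G_j>1,\ |x^\top u_j|\le D\}$$
therefore has probability at least $\delta e^{bD/2}/3$.

By the definition of $G_j$, an interval of length one contains $x^\top u_j$ for at most $s$ indices $j$ with $G_j>1$. So at most $s(2D+1)\le7sD/3$ of the events $F_j$ occur at any $x$. Summing their probabilities proves (8).

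*Step 2: summing over scales.* By homogeneity, $\beta/N$ is the supremum of $W(H)$ under the conditions of Definition 2 with $\sum_{t\in T_j}G_j(x_t;H)\ge N$. Take such an $H$.

For each $R=2^l$, $l\in\mathbb Z$, let $V_R$ consist of the vectors $h_j/R$ with $R/2<\|h_j\|\le R$. For a column in this group, $G_j(x;H)\le RG_j(x;V_R)$. Hence
$$\frac1R\le\frac{\tau|T_j|}N+\mathbb E\big(G_j(x;V_R)-\tau\big)_++2\omega_N.$$
If the expectation is below $1/(2R)$, then $1/\|h_j\|\le4\tau|T_j|/N+8\omega_N$. All such columns together have weight at most $4\tau\rho+8k\omega_N$.

Suppose that the group contains $M_R\ge1$ other columns. Restricting $V_R$ to them only increases their isolations, so Step 1 applies with $\delta=1/(2R)$. In particular $R\ge1$. Put $D_R=\sqrt{2\ln(2R)}$. Since $D_R\ge b\ge2$, the weight of these columns is at most
$$\frac{2M_R}R\le28sD_Re^{-bD_R/2}\le28s\,e^{-b^2/4}D_Re^{-D_R/2}.$$
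As $D_{2^l}=\sqrt{2(l+1)\ln2}$, the series $\sum_{l\ge0}D_{2^l}e^{-D_{2^l}/2}$ converges. Summing over the groups and letting $N\to\infty$ proves the lemma. ∎

### C. Proof of Proposition 2

Put $z=c_1N_*$. The sets $\{x:\min_j|x^\top h_j|\le u\}$ are unions of $k$ slabs, so they form a class of VC dimension $d=O(kn\ln(2k))$ [4]. By the VC uniform law and the bounded differences inequality [15], with probability at least $1-e^{-z}$ their empirical frequencies in every mode differ from their probabilities by at most
$$\delta=C\sqrt{(d+\ln s+z)/N_*},$$
where $C$ is universal. Integrating as in (7), with $K=\sqrt{2/\pi}$, gives
$$\gamma_i\ge\sqrt{\pi/2}\,\big(N_i/2-\delta N_i-r\big).$$
This is at least $N_i/2$ when $c_1$ is small and $C_1$ is large.

By (3), $\beta$ is at most the maximum of $\sum_j\|\sum_{t\in T_j}\pm x_t\|$ over disjoint sets $T_1,\dots,T_k$ of total size $r$ and over all signs. There are at most $(2ekN/r)^r$ choices. For each choice, the sum is a $\sqrt r$-Lipschitz function of the Gaussian entries, with mean at most $\sum_j\sqrt{n|T_j|}\le\sqrt{nkr}$. It exceeds its mean by $u$ with probability at most $e^{-u^2/(2r)}$ [12]. A union bound gives, with probability at least $1-e^{-z}$,
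$$\beta\le\sqrt{nkr}+\sqrt{2r\big(r\ln(2ekN/r)+z\big)}.$$
This is at most $N_*/4$ for suitable $c_1$ and $C_1$. ∎
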